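# Exact minimax rates for the ruin probability in a sparsely sampled pure-jump Lévy risk model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Yang (2013) estimate the ruin probability from $n$ increments of the aggregate claims, with a sampling interval $\Delta$ that tends to zero. We determine how far this assumption can be relaxed. Consider any class of Lévy measures defined by a minimal safety loading and log-convex moment bounds, with a finite bound on the second moment. For large $n$ and all $\Delta\ge\log n$, we find the minimax risk up to constants, at every positive initial surplus below the largest claim that the class allows. It is the reciprocal of a truncated Carleman sum, and one estimator without tuning parameters attains it on all these classes. For nondecreasing sampling intervals, we also give a series test that decides whether two fixed models with finite second moments can be asymptotically indistinguishable.

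*Keywords:* Ruin probability, Minimax lower bound, Sampling interval, Carleman's condition, Adaptive estimation.

## 1. Introduction

Let $U_t=u+ct-X_t$ be an insurer's surplus, with known premium rate $c>0$. The claims process $X$ is a driftless subordinator with unknown Lévy measure $\nu$. Write

$$\mu_k(\nu)=\int x^k\nu(dx),\qquad \psi_\nu(u)=\mathbb P\Big(\inf_{t\ge0}U_t<0\Big).$$

The data are the increments $Z_k=X_{k\Delta}-X_{(k-1)\Delta}$, $k=1,\dots,n$. We keep the names that Zhang and Yang (2013) give to two conditions.

**Assumption S.** $\mu_1(\nu)<c$.

**Assumption H(k).** $\mu_k(\nu)<\infty$.

Under S, H(4) and a smoothness condition, those authors obtain a rate close to $(n\Delta)^{-1/4}$ when $\Delta\to0$ fast enough. Zhang and Yang (2014) treat low-frequency data. When each accounting period contains many claims, however, $\Delta$ is large on the time scale of the claims.

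The closest results for large $\Delta$ concern decompounding, the recovery of a jump law from compound Poisson sums (Buchmann and Grübel (2003)). Coca (2018) obtains optimal rates at both high and low frequency. Duval and Kappus (2018) prove consistency in regimes where $\Delta\to\infty$ and $\Delta<\frac14\log(n\Delta)$. Duval (2014) shows that consistent nonparametric estimation is impossible when $\Delta$ grows like a power of $n\Delta$. We find the optimal rate for the ruin probability throughout the range $\Delta\ge\log n$.

Fix $0<\mu<c$ and a sequence $0<q_1\le q_2\le\dots\le\infty$ with $q_1<\infty$. Put $q_\infty=\lim q_j$ and

$$\mathcal C=\{\nu:\ \mu_{j+1}(\nu)\le\mu\,q_1\cdots q_j\ \text{ for all }j\ge0\}.$$

Taking $q_j=\infty$ for $j\ge k$ gives a uniform version of S and H(k). Other choices describe lognormal, Weibull, exponential or bounded claims. Set

$$b=\sqrt{\Delta\log n},\qquad p_j=q_j\wedge b,\qquad \Lambda=1+\sum_{j=1}^{K}p_j^{-1/2},\tag{1.1}$$

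where $K$ is the largest integer $k\ge0$ with $\prod_{j\le k}(e^2b/p_j)\le n$. Theorems 1 and 2 show that, for fixed $0<u<q_\infty$, large $n$ and all $\Delta\ge\log n$,

$$\mathcal R_{n,\Delta}(u):=\inf_{\tilde\psi}\sup_{\nu\in\mathcal C}\mathbb E_\nu|\tilde\psi-\psi_\nu(u)|\asymp\frac1\Lambda.\tag{1.2}$$

The infimum is over all estimators, and the estimator that attains the rate does not use $\mu$ or $(q_j)$.

The rates in (1.2) vary widely, but there are only two consistency thresholds. If $\sum q_j^{-1/2}=\infty$, the risk tends to zero exactly when $\Delta=n^{o(1)}$. Otherwise it does so exactly when $\Delta=o((\log n)^3)$.

The least favourable models in (1.2) change with $n$. Theorem 3 treats fixed models. For nondecreasing $\Delta_n$, an asymptotically indistinguishable pair of distinct models satisfying S and H(2) exists if and only if

$$\sum_{n\ge2}\frac1n\sqrt{\frac{\log n}{\Delta_n}}<\infty.\tag{1.3}$$

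Several tools come from earlier work. Minimum distance fitting of characteristic functions follows Neumann and Reiß (2009). Lemma 3 is the argument of Bang (1953) for the Denjoy–Carleman theorem, and the sinc products of Appendix A are the classical device for its converse. Koehler and Wu (2025) give a quantitative approximation theory under Carleman's condition. Lower bounds by moment matching appear in Duval (2014) and Rigollet and Weed (2019), among others. The exponent 3 comes from the same balance between Gaussian damping and harmonic measure as in trace reconstruction (De et al. (2017), Nazarov and Peres (2017)).

Section 2 defines the estimator and Section 3 bounds its risk. Section 4 contains the lower bounds, Section 5 gives examples and Section 6 concludes.

## 2. The estimator

We write $\mathcal Fg(\omega)=\int e^{i\omega x}g(x)dx$, and $\|\sigma\|$ for the total variation norm of a signed measure. Let $\bar\nu(x)=\nu(x,\infty)\mathbf 1_{x>0}$ and $A_\nu=\mathcal F\bar\nu$. The law $P_\nu$ of $Z_1$ has characteristic function

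$$\phi_\nu(\omega)=e^{i\omega\Delta A_\nu(\omega)},\qquad |\phi_\nu(\omega)|\ge e^{-\Delta\mu_2(\nu)\omega^2/2}.\tag{2.1}$$

If $|\phi_{\nu'}/\phi_\nu-1|\le\frac12$ on an interval containing $0$, the continuous logarithm of the ratio is the principal one. On that interval,

$$\Delta|\omega|\,|A_{\nu'}-A_\nu|\le2|\phi_{\nu'}/\phi_\nu-1|.\tag{2.2}$$

The basic statistic of Zhang and Yang (2013) and its mean are

$$\hat A(\omega)=\frac1{n\Delta}\sum_{k=1}^n\frac{e^{i\omega Z_k}-1}{i\omega},\qquad A^\Delta_\nu(\omega)=\frac{\phi_\nu(\omega)-1}{i\omega\Delta},$$

both extended continuously to $\omega=0$. For large $\Delta$, $\hat A$ no longer estimates $A_\nu$, so we fit its exact mean. Let $\|\cdot\|_*$ be the supremum norm on $[-1,1]$. Choose $\hat\nu$ satisfying S such that

$$\|\hat A-A^\Delta_{\hat\nu}\|_*\le\inf_{\nu':\,\mu_1(\nu')<c}\|\hat A-A^\Delta_{\nu'}\|_*+\frac1n,\qquad\text{and set}\quad\hat\psi=\psi_{\hat\nu}.\tag{2.3}$$

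The functions $A^\Delta_{\nu'}$ form a subset of the separable space $C[-1,1]$. Taking the first admissible member of a dense sequence makes the choice measurable.

To compare ruin probabilities, let $\rho=\mu_1(\nu)/c$ and $R_\nu=\delta_0+\sum_{j\ge1}(\bar\nu/c)^{*j}dx$. The Pollaczek–Khinchine formula (Huzak et al. (2004)) states that $1-\psi_\nu(u)=(1-\rho)R_\nu[0,u]$. For a second measure $\nu'$, with $\rho'=\mu_1(\nu')/c<1$, put

$$G(v)=\int(x\wedge v)\,(\nu'-\nu)(dx),\qquad R_\nu*R_{\nu'}=\delta_0+w(x)dx.$$

Since $R_{\nu'}-R_\nu=R_\nu*R_{\nu'}*(\bar\nu'-\bar\nu)/c$, we have

$$\psi_\nu(u)-\psi_{\nu'}(u)=(\rho-\rho')R_{\nu'}[0,u]+\frac{1-\rho}{c}\Big(G(u)+\int_0^uG(u-x)w(x)dx\Big).\tag{2.4}$$

Suppose that $\rho,\rho'\le\bar\rho<1$. For each $k\ge1$, the series for $w$ contains $k+1$ convolutions of $k$ factors. Each factor $f$ satisfies $\|f\|_1\le\bar\rho$ and $xf(x)\le\bar\rho$. Multiplication by $x$ obeys the product rule for convolutions, so

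$$\|w\|_1\le(1-\bar\rho)^{-2},\qquad xw(x)\le\sum_{k\ge1}k(k+1)\bar\rho^k.\tag{2.5}$$

If $\nu$ and $\nu'$ also have total mass at most $L$, each factor has variation at most $2L/c$ on $\mathbb R$. Hence

$$\|dw\|\le\frac{2L}c\sum_{k\ge1}(k+1)\bar\rho^{k-1}.\tag{2.6}$$

Finally, fix a real even Schwartz function $Q$ such that $0\le\mathcal FQ\le1$, $\mathcal FQ=1$ on $[-\frac12,\frac12]$, and $\mathcal FQ=0$ outside $[-1,1]$. Write $Q_\Omega(t)=\Omega Q(\Omega t)$.

## 3. Risk bounds

Put $\ell=\log n$. Except in Theorem 3, we assume $n\ge3$ and $\Delta\ge\ell$. Then $b\ge\ell$ and $p_j\ge q_0:=q_1\wedge1$. In this section the constants $C$, and the meaning of "large", depend only on $c,\mu,q_1$.

Let $\kappa_j=2+\log(b/p_j)$, and define

$$K(t)=\max\{k\ge0:\kappa_1+\dots+\kappa_k\le t\},\qquad\Sigma(t)=\sum_{j\le K(t)}p_j^{-1/2}.$$

Thus $\Lambda=1+\Sigma(\ell)$. Since $K(t)\le t/2$, we have $\Lambda\le C\ell\le Cb$.

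**Lemma 1.** *For $0<\epsilon\le1$,*

$$\Sigma(\epsilon\ell)\ge\epsilon\Sigma(\ell)-q_0^{-1/2},\qquad\Sigma(\ell)\ge\frac{\ell}{2\sqrt b}-q_0^{-1/2}.$$

*Proof.* The polygon through the points $(\sum_{j\le k}\kappa_j,\sum_{j\le k}p_j^{-1/2})$, $k\ge0$, lies between $\Sigma$ and $\Sigma+q_0^{-1/2}$. Its slopes are $b^{-1/2}e^{\kappa_j/2-1}/\kappa_j$. The $\kappa_j\ge2$ are nonincreasing, and $e^{x/2}/x$ increases on $[2,\infty)$. The polygon is therefore concave, with slopes at least $1/(2\sqrt b)$. Both claims follow. □

Set

$$\delta=1\wedge(10\mu q_1)^{-1/2},\qquad\epsilon=\delta/100,\qquad r=\delta\ell/b\le1.$$

**Lemma 2.** *Let $\nu\in\mathcal C$, let $n$ be large and let $\Delta\le n^{1/30}$. With probability at least $1-Cn^{-1/10}$,*

$$\sup_{|\omega|\le r}|A_{\hat\nu}(\omega)-A_\nu(\omega)|\le n^{-1/10}.$$

*Proof.* Since $\mathbb EZ_1^2\le C\Delta^2$, the variance of $\hat A(\omega)$ is at most $C/n$. The Lipschitz constant of $\hat A-A_\nu^\Delta$ has expectation at most $\mathbb EZ_1^2/\Delta\le C\Delta$. A grid of mesh $n^{-1/3}$ gives

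$$\mathbb E\|\hat A-A^\Delta_\nu\|_*\le C(n^{1/3}/n)^{1/2}+C\Delta n^{-1/3}\le Cn^{-3/10}.$$

By Markov's inequality and (2.3), $\|A^\Delta_{\hat\nu}-A_\nu^\Delta\|_*\le3n^{-1/5}$ with the stated probability. On $[-r,r]$, (2.1) gives $|\phi_\nu|\ge n^{-1/20}$, so that

$$|\phi_{\hat\nu}/\phi_\nu-1|\le3|\omega|\Delta n^{-3/20}\le\tfrac12.$$

Now (2.2) and continuity at zero give $|A_{\hat\nu}-A_\nu|\le6n^{-3/20}\le n^{-1/10}$. □

The next lemma passes from moments to a cosine transform in the variable $\sqrt x$. Write $M_j=p_1\cdots p_j$.

**Lemma 3.** *Let $J\ge1$ and $D=\sum_{j\le J}p_j^{-1/2}$. Suppose that a signed measure $\lambda$ on $[0,\infty)$ satisfies*

$$\int x^jd|\lambda|\le M_j,\qquad\Big|\int x^jd\lambda\Big|\le e^{-2J}M_j\qquad(0\le j\le J).$$

*Then $F(\xi)=\int\cos(\xi\sqrt x)\,\lambda(dx)$ satisfies $|F(\xi)|\le e^{1-\sqrt{p_1}D}$ for $|\xi|\le D/e$.*

*Proof.* Put $a_{2j-1}=a_{2j}=\sqrt{p_j}$ and $N_k=a_1\cdots a_k$. Then $|F^{(k)}|\le N_k$ everywhere for $k\le2J$, by the Cauchy–Schwarz inequality when $k$ is odd.

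Call $\xi$ *$h$-good* if $|F^{(k)}(\xi)|\le e^{k-h}N_k$ for $0\le k\le h$. The origin is $2J$-good. Let $\xi$ be $h$-good, where $1\le h\le2J$, and let $|t|\le1/(ea_h)$. For $k<h$, Taylor's formula with remainder in $F^{(h)}$ gives

$$|F^{(k)}(\xi+t)|\le\sum_{i=0}^{h-k}e^{k+i-h}N_{k+i}\frac{|t|^i}{i!}\le e^{k-h}N_k\,e^{ea_h|t|}\le e^{k-h+1}N_k.$$

So $\xi+t$ is $(h-1)$-good. By induction, every $\xi$ with $|\xi|\le e^{-1}\sum_{i=h+1}^{2J}a_i^{-1}$ is $h$-good. Take $h=\lfloor\sqrt{p_1}D\rfloor\le J$. The last sum is then at least $2D-h/\sqrt{p_1}\ge D$. □

In the following stability estimate, only one of the two measures has to obey the moment bounds. This is why the estimator is adaptive.

**Proposition 1.** *Let $\nu\in\mathcal C$ and let $\nu'$ satisfy S. If $|A_{\nu'}-A_\nu|\le n^{-1/10}$ on $[-r,r]$, then*

$$\sup_{u>0}\,(1\wedge\sqrt u)\,|\psi_{\nu'}(u)-\psi_\nu(u)|\le C/\Lambda.$$

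*Proof.* We may assume that $\Lambda$, and hence $n$, is large. Put $J=K(\epsilon\ell)$ and $I=\lfloor\epsilon\ell\rfloor\ge J$. By Lemma 1,

$$D:=\Sigma(\epsilon\ell)\ge\epsilon\Lambda/2.\tag{3.1}$$

*Step 1: damped moments.* The function $B(s)=\int e^{-sx}(\bar\nu'-\bar\nu)(x)dx$ is bounded by $2c$ on $\operatorname{Re}s\ge0$. By the two-constants theorem (Appendix B), $|B(s)|\le Cn^{-1/20}$ when also $|s|\le r$.

Let $\tau(dx)=x\nu(dx)$, $\tau'(dx)=x\nu'(dx)$ and $s_0=r/2$. Apply Cauchy's estimate on the disc $|s-s_0|\le s_0$ to the function $sB(s)=\int(1-e^{-sx})\,d(\nu'-\nu)$. This gives

$$\Big|\int x^je^{-s_0x}d(\tau'-\tau)\Big|\le C(j+1)!\,s_0^{-j}n^{-1/20}\qquad(j\ge0).\tag{3.2}$$

*Step 2: truncation.* Let $\theta(x)=e^{-s_0x}\sum_{i=0}^I(s_0x)^i/i!$. Markov's inequality for a Poisson variable gives

$$0\le1-\theta(x)\le s_0x/(I+1)\le50x/b.\tag{3.3}$$

Since $(2I+1)/s_0\le b$, for integers $0\le h\le I$ we have

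$$x^h\theta(x)=s_0^{-h}\sum_{i=0}^I\frac{(i+h)!}{i!}\cdot\frac{e^{-s_0x}(s_0x)^{i+h}}{(i+h)!}\le b^h.$$

For $j\le J$, use this with $h$ equal to the number of $i\le j$ for which $q_i>b$. The definition of $\mathcal C$ then yields

$$\int x^j\theta\,d\tau\le b^h\mu q_1\cdots q_{j-h}=\mu M_j.\tag{3.4}$$

The definition of $J$ gives $b^j\le n^\epsilon e^{-2J}M_j$ for $j\le J$. Summing (3.2), with $(i+j+1)!/i!\le(2I+1)^{j+1}$, we obtain

$$\Big|\int x^j\theta\,d(\tau'-\tau)\Big|\le C\ell^2n^{-1/20}b^j\le\mu e^{-2J}M_j\qquad(j\le J).\tag{3.5}$$

Hence $\int x^j\theta\,d\tau'\le2\mu M_j$. Because $\tau$ and $\tau'$ are positive, the measure $\lambda=\theta\cdot(\tau'-\tau)/(3\mu)$ satisfies both hypotheses of Lemma 3.

By (3.3), $\int(1-\theta)d\tau\le C/b$. Together with (3.5) for $j=0$ and $|B(0)|\le n^{-1/10}$, this gives

$$\int(1-\theta)\,d(\tau+\tau')\le C/b+n^{-1/10}+C\ell^2n^{-1/20}\le C/\Lambda.\tag{3.6}$$

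*Step 3: smoothing.* Let $g_v(y)=1\wedge(v/y^2)$, so that $G(v)=\int g_v(\sqrt x)\,d(\tau'-\tau)$. The even function $g_v$ has Lipschitz constant $2/\sqrt v$. Also $\|\mathcal Fg_v\|_1=\|\mathcal Fg_1\|_1$, which is finite because $g_1,g_1'\in L_2$.

Take $\Omega=D/e$. Then $\|g_v-g_v*Q_\Omega\|_\infty\le C/(\Omega\sqrt v)$, and Lemma 3 gives

$$\Big|\int(g_v*Q_\Omega)(\sqrt x)\,d\lambda\Big|\le\frac1{2\pi}\int_{-\Omega}^\Omega|\mathcal Fg_v(\xi)||F(\xi)|\,d\xi\le Ce^{-\sqrt{q_0}D}.$$

With (3.1) and (3.6), we conclude that $|G(v)|\le C(1+v^{-1/2})/\Lambda$ for all $v>0$.

*Step 4: the ruin probability.* We have $|\rho-\rho'|\le n^{-1/10}/c$, so (2.5) applies with $\bar\rho=(\mu+c)/(2c)$. Use its first bound on $(0,u/2)$ and its second on $(u/2,u)$ to get

$$\int_0^u(u-x)^{-1/2}w(x)dx\le Cu^{-1/2}.$$

Substitution in (2.4) finishes the proof. □

**Theorem 1.** *For all $n\ge3$ and $\Delta\ge\log n$, the estimator (2.3) satisfies*

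$$\sup_{\nu\in\mathcal C}\mathbb E_\nu\sup_{u>0}\,(1\wedge\sqrt u)\,|\hat\psi(u)-\psi_\nu(u)|\le C/\Lambda,$$

*where $C$ depends only on $c,\mu,q_1$.*

*Proof.* The loss is at most one, so we may assume that $\Lambda$ is large. Then (3.1) forces $\kappa_1\le\epsilon\ell$, whence $\Delta\le b^2\le q_1^2n^{2\epsilon}\le n^{1/30}$. Apply Proposition 1 on the event of Lemma 2. The complement contributes at most $Cn^{-1/10}\le C/\Lambda$. □

**Remark 1.** Let $\nu\ne0$ satisfy S and H(2). Its ratios $q_j=\mu_{j+1}/\mu_j$, read as $\infty$ when $\mu_{j+1}=\infty$, are nondecreasing. Theorem 1 therefore gives each model the rate determined by its own moments.

## 4. Lower bounds

Both constructions perturb a finite Lévy measure $\nu_*$ by a finite signed measure $\sigma$ on $[0,\infty)$ of total mass zero:

$$\nu_0=\nu_*+\epsilon_1\sigma^-,\qquad\nu_1=\nu_*+\epsilon_1\sigma^+.\tag{4.1}$$

An atom at zero affects neither the data nor the ruin probability, and may be deleted at the end.

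For $\nu_t=(1-t)\nu_0+t\nu_1$, differentiating the compound Poisson series gives $\frac d{dt}P_{\nu_t}=\epsilon_1\Delta\,\sigma*P_{\nu_t}$. Since $\nu_t\ge\nu_*$, the law $P_{\nu_*}$ is a convolution factor of $P_{\nu_t}$. Therefore

$$\|P_{\nu_1}^{\otimes n}-P_{\nu_0}^{\otimes n}\|\le n\epsilon_1\Delta\|\sigma*P_{\nu_*}\|.\tag{4.2}$$

**Theorem 2.** *Let $0<u<q_\infty$. There are $c_0>0$ and $n_0$, depending only on $c,\mu,(q_j)$ and $u$, such that*

$$\mathcal R_{n,\Delta}(u)\ge c_0/\Lambda\qquad(n\ge n_0,\ \Delta\ge\log n).$$

*The bound already holds over the compound Poisson models in $\mathcal C$ with intensity at most $101$.*

*Proof.* Let $\nu_*$ be $100$ times the uniform law on $[0,\beta]$, where $\beta=q_1\wedge(\mu/200)$. Then $2\nu_*\in\mathcal C$. Put $J=8(K(\ell)+1)\le12\Delta$.

Let $f_N$ be the density of a sum of $N$ independent uniform variables on $[0,\beta]$. It is unimodal and, by the local limit theorem, bounded by $C/\sqrt N$. Hence $\|f_N'\|_1\le C/\sqrt N$ for $N\ge2$.

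If $N\ge50\Delta$, split the sum into $J$ blocks of size at least $\lfloor N/J\rfloor$, and differentiate each block density once. Since $J!\ge(J/e)^J$, this gives

$$\|f_N^{(J)}\|_1/J!\le(C_1/\sqrt{J\Delta})^J,\tag{4.3}$$

where $C_1$ depends only on $\beta$.

Take $\sigma$ from Lemma 4 in Appendix A, with $\epsilon_0=1/C_1$ and with $\Omega$ to be chosen. By parts (i) and (ii) of that lemma, for a small constant $\epsilon_1$ the measures (4.1) belong to $\mathcal C$, have equal first moments and have mass at most $101$.

Expand $f_N(\cdot-x)$ in powers of $x$ by Taylor's formula in $L_1$. By (i), the polynomial part vanishes on integration against $\sigma$. For $N\ge50\Delta$, (4.3) and (iii) therefore give

$$\|\sigma*f_N\|_1\le\frac{\|f_N^{(J)}\|_1}{J!}\int x^Jd|\sigma|\le\frac{C(\ell/J)^{J/2}}{\Delta n^2}\le\frac C{\Delta n}.$$

The last step uses $(\ell/J)^{J/2}\le e^{\ell/(2e)}$. Under $\nu_*$, a period contains fewer than $50\Delta$ claims with probability at most $e^{-12\Delta}\le1/(\Delta n)$, by Chernoff's bound. So (4.2) is at most $C\epsilon_1$. We fix $\epsilon_1$ small enough to make this at most one.

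It remains to separate the ruin probabilities. Integration by parts and (2.6) give

$$\Big|\int_0^uG(u-x)w(x)dx\Big|\le C\sup_{0\le v\le u}\Big|\int_0^vG\Big|.$$

Thus (2.4) and (iv) yield

$$\psi_{\nu_0}(u)-\psi_{\nu_1}(u)\ge\frac{(1-\rho)\epsilon_1}c\Big(\frac{\gamma\sqrt u}\Omega-\frac{C\Lambda}{\Omega^2}\Big).$$

None of the constants depends on $\Omega$, and $\rho\le\mu/c$. Taking $\Omega$ to be a large constant multiple of $\Lambda$ makes the right side at least $4c_0/\Lambda$ for some $c_0>0$. Le Cam's two-point bound (Appendix B) gives the result. □

**Remark 2.** These models satisfy $|A_\nu(\omega)|\le c\wedge(202/|\omega|)$. For each $a<\frac12$ they obey the Sobolev bound $\int(1+\omega^2)^a|A_\nu|^2<L$ in Assumption V of Zhang and Yang (2013), provided $L$ is large enough. Adding that bound to the class does not change (1.2).

We now hold the two models fixed as $n$ grows. The condition $\Delta\ge\log n$ is not needed here.

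**Theorem 3.** *Let $\Delta=\Delta_n>0$ be nondecreasing in $n$.*

*(a) If the series (1.3) diverges, any two distinct Lévy measures satisfying S and H(2) have*
$$\limsup_{n\to\infty}\|P_{\nu_1}^{\otimes n}-P_{\nu_0}^{\otimes n}\|=2.$$

*(b) If it converges, there are two compound Poisson models, satisfying S and H(k) for every $k$, with different ruin functions and*
$$\|P_{\nu_1}^{\otimes n}-P_{\nu_0}^{\otimes n}\|\to0.$$

*Proof.* Put $t_j=\Delta_{2^j}$ and $r_j=\sqrt{j/t_j}$. By monotonicity, (1.3) is equivalent to $\sum r_j<\infty$. Constants may now depend on the models and on $(\Delta_n)$.

(a) Suppose that the upper limit is less than $2$. The Hellinger affinities of the product laws are then bounded away from zero for large $n$. This gives $\|P_{\nu_1}-P_{\nu_0}\|\le Cn^{-1/2}$ (Appendix B).

Take $n=2^j$. By (2.1), for a small $\delta_1>0$ we have $|\phi_{\nu_0}|\ge n^{-1/4}$ on $|\omega|\le\delta_1r_j$. On this interval, for large $j$, (2.2) gives

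$$E(\omega):=|\omega|\,|A_{\nu_1}(\omega)-A_{\nu_0}(\omega)|\le C2^{-j/4}\le e^{-j/8}.$$

Summing over the level sets of $\log^-E$,

$$\int_{-1}^1\log^-E(\omega)\,d\omega\ge\frac14\sum_{j\ge j_0}(1\wedge\delta_1r_j)=\infty.$$

Since $\log|\omega|$ is integrable on $[-1,1]$, the logarithmic integral theorem (Appendix B) forces $A_{\nu_1}=A_{\nu_0}$. Thus $\nu_1=\nu_0$, a contradiction.

(b) Here $r_j\to0$ and $\Delta_n\to\infty$. Let $a=4/\sqrt c$. For $\operatorname{Re}s\ge0$, $s\ne0$, define

$$\Pi(s)=\prod_{k\ge1}\Big(1+\frac{2ar_k}s\Big)^{-8},\qquad H(s)=e^{-s^{1/2}-s^{-1/2}}\,\Pi(s),$$

and put $H(0)=0$. We have $\Pi(s)=\mathbb Ee^{-Y/s}$, where $Y=\sum2ar_k\Gamma_k$ and the $\Gamma_k$ are independent Gamma$(8,1)$ variables. All moments of $Y$ are finite. So $|\Pi|\le1$, and each derivative of $\omega\mapsto\Pi(-i\omega)$ is bounded by a polynomial in $1/|\omega|$.

Also $\operatorname{Re}s^{\pm1/2}\ge|s|^{\pm1/2}/\sqrt2$. It follows that $H(-i\omega)$ is a Schwartz function and that $H$ belongs to the Hardy space $H^2$ of the half-plane. By the Paley–Wiener theorem, $H$ is the Laplace transform of a nonzero Schwartz function $f$ supported in $[0,\infty)$. This $f$ is real, and $\int f=H(0)=0$.

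Use (4.1) with $\sigma=f\,dx$, $\nu_*=\frac c2e^{-x}dx$, and $\epsilon_1$ small enough for S. The ruin functions differ, because $\psi_\nu$ determines $\rho=\psi_\nu(0)$ and $R_\nu$, whose Fourier transform $c/(c-A_\nu)$ determines $\nu$. We also have

$$|\phi_{\nu_*}(\omega)|^{1/2}\le e^{-c\Delta(\omega^2\wedge1)/8}.$$

Let $2^j\le n<2^{j+1}$, with $j$ large. If $|\omega|\ge ar_j$, the last bound is at most $e^{-2j}\le4^{-j}$. If $|\omega|<ar_j$, then $2ar_k\ge|\omega|$ for $j/2\le k\le j$. Each of the corresponding factors of $\Pi(-i\omega)$ has modulus at most $2^{-4}$. In both cases,

$$|\Pi(-i\omega)|\,|\phi_{\nu_*}(\omega)|^{1/2}\le4^{-j}\le4n^{-2}.$$

Splitting at $|\omega|=\Delta^{-2/5}$ shows that, for some $c_1>0$,

$$e^{-|\omega|^{-1/2}/\sqrt2}\,|\phi_{\nu_*}(\omega)|^{1/2}\le e^{-c_1\Delta^{1/5}}.$$

Hence $g=f*P_{\nu_*}$ satisfies $\|\mathcal Fg\|_2\le Cn^{-2}e^{-c_1\Delta^{1/5}}$. Since $|\phi_{\nu_*}'|\le c\Delta$, it also satisfies $\|(\mathcal Fg)'\|_2\le C\Delta$. Carlson's inequality (Appendix B) now bounds (4.2) by $C\Delta^{3/2}e^{-c_1\Delta^{1/5}/2}$, which tends to zero. □

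For instance, if $\Delta_n=(\log n)^3(\log\log n)^d$ for large $n$, a fixed indistinguishable pair exists exactly when $d>2$.

## 5. Examples

We first derive the two thresholds.

**Corollary 1.** *Let $0<u<q_\infty$, $\Delta=\Delta_n\ge\log n$ and $n\to\infty$.*

*(a) If $\sum q_j^{-1/2}<\infty$, then*
$$\mathcal R_{n,\Delta}(u)\asymp1\wedge\Big(\frac{\Delta}{(\log n)^3}\Big)^{1/4}.$$

*(b) If $\sum q_j^{-1/2}=\infty$, then $\mathcal R_{n,\Delta}(u)\to0$ if and only if $\log\Delta=o(\log n)$.*

*Proof.* (a) We have $\Sigma(\ell)\le\sum q_j^{-1/2}+\ell/(2\sqrt b)$. With Lemma 1, this gives $\Lambda\asymp1+\ell/\sqrt b$.

(b) Since $\sum_{j\le K}q_j^{-1/2}\le\Lambda-1\le K/\sqrt{q_0}$, we have $\Lambda\to\infty$ if and only if $K\to\infty$. All the $q_j$ are finite, so $\sum_{j\le k}\kappa_j=k\log b+O(1)$ for each fixed $k$. Thus $K\to\infty$ if and only if $\log b=o(\ell)$. □

**Example 1 (Heavy tails).** Part (a) covers the uniform version of H(k) for every $k\ge2$. It also covers lognormal moment bounds, and Weibull moment bounds with shape below $\frac12$. None of these gives a better rate than a bound on the second moment alone.

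**Example 2 (Lighter tails).** Let $q_j=q_1j^d$ with $0\le d\le2$, and let $(\log n)^4\le\Delta\le n$. For $j\le\ell$ we have $q_j\le q_1b^{4/5}$. For large $n$, it follows that $p_j=q_j$ and $\kappa_j\asymp\log\Delta$ for these $j$. Hence $K+1\asymp\log n/\log\Delta$, and (1.2) gives the following rates.

| Moment bounds | $d$ | Order of $\mathcal R_{n,\Delta}(u)$ |
|---|---|---|
| Claims at most $q_1$, with $u<q_1$ | $0$ | $\log\Delta/\log n$ |
| Exponential or Lévy-Gamma | $1$ | $(\log\Delta/\log n)^{1/2}$ |
| Weibull with shape $1/d>\frac12$ | $(0,2)$ | $(\log\Delta/\log n)^{1-d/2}$ |
| Weibull with shape $\frac12$ | $2$ | $1/\log(1+\log n/\log\Delta)$ |

Both models simulated by Zhang and Yang (2013) belong to classes in the second row, with $q_j=2j$.

## 6. Conclusions

The statistic $\hat A$, used only on $[-1,1]$, suffices for rate-optimal estimation on every class $\mathcal C$ when $\Delta\ge\log n$ and $0<u<q_\infty$. Carleman's condition on the moment bounds decides how fast the sampling interval may grow.

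We have not determined sharp constants or the optimal rate for $u\ge q_\infty$ when claims are bounded. Nor have we studied the computational cost of (2.3).

## Appendix A. The least favourable perturbation

Put

$$\gamma=\int|t|Q(t)dt=\frac2\pi\int_0^\infty\frac{1-\mathcal FQ(\xi)}{\xi^2}\,d\xi>0.$$

**Lemma 4.** *Let $0<u<q_\infty$ and $\epsilon_0>0$. There are constants $C$, $C_2\ge1$ and $n_0$, depending only on $u,\epsilon_0$ and $(q_j)$, with the following property. Let $n\ge n_0$, $\Delta\ge\ell$, $J=8(K(\ell)+1)$ and $\Omega\ge C_2\Lambda$. Then there is a signed measure $\sigma$ on $[0,\infty)$ such that:*

*(i) $\int x^jd\sigma=0$ for $0\le j\le J$;*

*(ii) $\|\sigma\|\le C$ and $\int x^{j+1}d|\sigma|\le Cq_1\cdots q_j$ for all $j\ge0$;*

*(iii) $\int x^Jd|\sigma|\le C(\epsilon_0b)^J/(\Delta n^2)$;*

*(iv) the function $G_\sigma(v)=\int(x\wedge v)\,d\sigma$ satisfies*

$$\Big|G_\sigma(u)-\frac{\gamma\sqrt u}\Omega\Big|\le\frac{C\Lambda}{\Omega^2},\qquad\sup_{0\le v\le u}\Big|\int_0^vG_\sigma\Big|\le\frac C{\Omega^2}.$$

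*Proof.* Put $k=K(\ell)+1$. Fix $0<\eta<1$ such that $\eta^2\le\epsilon_0/12$ and $\sqrt u<(1-\eta)\sqrt{q_\infty}$.

*Step 1: vanishing moments.* With $\operatorname{sinc}t=\sin t/t$, define

$$F(t)=\prod_{j\le k}\operatorname{sinc}^{16}\Big(\frac{6t}{\eta\sqrt{p_j}}\Big),\qquad\alpha_0(dt)=F(t)\big(\delta_0(dt)-Q_\Omega(t)dt\big).$$

The function $F$ is the characteristic function of a sum $Y$ of independent symmetric uniform variables, with

$$|Y|\le\Omega_0:=\frac{96}\eta\sum_{j\le k}p_j^{-1/2}\le C\Lambda.$$

Choose $C_2$ so that $\Omega\ge4\Omega_0$. The Fourier transform of $\alpha_0$ is $\mathbb E[1-\mathcal FQ((\xi+Y)/\Omega)]$, which vanishes near $\xi=0$. All moments of $\alpha_0$ exist, so they all vanish.

*Step 2: compact support.* Put

$$T=\eta\sqrt{p_k},\qquad W_j(t)=1\vee\frac{t^2}{\eta^2p_j},\qquad W=\prod_{j\le k}W_j^8.$$

Then $0\le FW\le1$. For $|t|>T$ we also have $F(t)\le(T/(6|t|))^{2J}/W(T)$.

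Let $L_0,\dots,L_{2J}$ be the Lagrange basis polynomials for the nodes $y_i=-T+iT/J$. For $|t|>T$,

$$\sum_i|L_i(t)|\le\Big(\frac{2J|t|}T\Big)^{2J}\sum_i\frac1{i!\,(2J-i)!}\le\Big(\frac{2e|t|}T\Big)^{2J}.$$

Define

$$\alpha=\alpha_0|_{[-T,T]}+\sum_i\delta_{y_i}\int_{|t|>T}L_i\,d\alpha_0.$$

This measure is supported in $[-T,T]$ and annihilates polynomials of degree at most $2J$. Since $2e<6$, the added atoms have total variation at most $W(T)^{-1}\int_{|t|>T}|Q_\Omega|$. As $T\ge\eta\sqrt{q_0}$, we get

$$\int W\,d|\alpha|\le C,\qquad\|\alpha-\alpha_0\|\le C\Omega^{-2}.\tag{A.1}$$

Let $\sigma$ be the image of $\alpha$ under $x=(\sqrt u+t)^2$. Then (i) holds and $\|\sigma\|\le C$.

*Step 3: absolute moments.* Put $p_j^*=(\sqrt u+\eta\sqrt{p_j})^2$. We have $x\le p_j^*W_j(t)$ for every $j$, and $W_j=1$ on $[-T,T]$ for $j>k$. So (A.1) gives

$$\int x^{j+1}d|\sigma|\le Cp_1^*\prod_{i\le j}p_i^*,\qquad\int x^Jd|\sigma|\le C\prod_{i\le k}(p_i^*)^8.$$

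By the choice of $\eta$, $p_i^*\le q_i$ beyond a fixed index. Also $p_i^*\le Cq_i$ for every $i$. This proves (ii).

For large $n$, the bounds $q_0\le p_i\le b$ and $b\ge\ell$ give

$$p_i^*\le\Big(\frac{2u}{\sqrt{q_0\ell}}+2\eta^2\Big)\sqrt{p_ib}\le\frac{\epsilon_0}e\sqrt{p_ib}=\epsilon_0b\,e^{-\kappa_i/2}.$$

Thus $\int x^Jd|\sigma|\le C(\epsilon_0b)^Jz^4$, where $z=\exp(-\sum_{i\le k}\kappa_i)$. The definition of $k$ gives $z<1/n$. Also $z\le e^{-\kappa_1}\le q_1/\sqrt\Delta$. Using each bound twice proves (iii).

*Step 4: separation.* Let $h_v(t)=(v-(\sqrt u+t)^2)_+$. Since $\sigma$ has mass zero,

$$G_\sigma(v)=-\int h_v\,d\alpha,\qquad\int_0^vG_\sigma=-\frac12\int h_v^2\,d\alpha.$$

For $v\le u$, replacing $\alpha$ by $\alpha_0$ changes each integral by at most $C\Omega^{-2}$, by (A.1).

We have $0\le h_u(t)\le2\sqrt u\,|t|$ and $|h_u(t)-2\sqrt u\,t_-|\le t^2$, where $t_-=\max(-t,0)$. Also $|1-F(t)|\le\Omega_0|t|$. Hence

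$$-\int h_u\,d\alpha_0=\int h_uFQ_\Omega\,dt=2\sqrt u\int t_-Q_\Omega\,dt+O\Big(\frac{1+\Omega_0}{\Omega^2}\Big).$$

The main term equals $\gamma\sqrt u/\Omega$, which proves the first part of (iv).

The derivative of $h_v^2$ is Lipschitz, uniformly for $v\le u$. Since $\alpha_0$ annihilates affine functions, $|\int h_v^2\,d\alpha_0|\le C\int t^2|Q_\Omega|\,dt\le C\Omega^{-2}$. This proves the second part. □

## Appendix B. Classical results used

For the first three statements see Koosis (1988) and Garnett (2007). In the first two, $B$ is bounded and analytic on $\operatorname{Re}s>0$, and continuous up to the imaginary axis.

**Two-constants theorem.** If $|B|\le M$ everywhere and $|B|\le m\le M$ on $[-ir,ir]$, then $|B(s)|\le\sqrt{mM}$ for $|s|\le r$, $\operatorname{Re}s\ge0$. Indeed, the segment has harmonic measure at least $\frac12$ at these points.

**Logarithmic integral theorem.** If $B\not\equiv0$, then $\int_{-1}^1\log|B(i\omega)|\,d\omega>-\infty$.

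**Paley–Wiener theorem.** An analytic function on $\operatorname{Re}s>0$ with uniformly bounded $L_2$ norms on vertical lines is the Laplace transform of a function in $L_2(0,\infty)$.

**Carlson's inequality.** $\|g\|_1^2\le\|\mathcal Fg\|_2\|(\mathcal Fg)'\|_2$. It follows from the Cauchy–Schwarz inequality with weight $t^2+x^2$, optimised over $t$.

**Le Cam's inequalities** (Tsybakov (2009), Chapter 2). The affinity $h=\int\sqrt{dP\,dP'}$ is multiplicative under products and satisfies

$$2(1-h)\le\|P-P'\|\le2\sqrt{1-h^2}.$$

If $\|P-P'\|\le1$, then any statistic $T$ and real numbers $v,v'$ satisfy

$$\max\big(\mathbb E_P|T-v|,\ \mathbb E_{P'}|T-v'|\big)\ge|v-v'|/4.$$
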